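# A Sharp Condition on Nonincreasing Parameters for Mann-Type Sequences of Finitely Many Resolvents on Admissible CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Mann-type sequence $x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_nx_n$ on an admissible complete CAT(1) space. Here $U_n$ is a convex combination, with weights bounded away from zero, of the resolvents of two or more proper lower semicontinuous convex functions that have a common minimizer. Let $T_n=\sum_{i\le n}(1-\alpha_i)$. For resolvent parameters $\lambda_n^k$ that are nonincreasing in $n$, we prove that the sequence Δ-converges to a common minimizer for every such problem if and only if $T_n\to\infty$ and $\liminf_n\lambda_n^kT_n>0$ for every $k$. Thus, when $\sup_n\alpha_n<1$, the parameters $1/n$ always work, whereas $1/(n\log(n+1))$ can fail although their sum diverges. We also give sufficient conditions without monotonicity, and a Halpern-type theorem that allows vanishing parameters.

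**Keywords:** CAT(1) space; common minimizer; resolvent; vanishing parameter; Mann iteration; Halpern iteration

## 1. Introduction

This paper concerns the approximation of a common minimizer of convex functions $f^0,\dots,f^N$, $N\ge1$, by means of their resolvents. The standard tools are the schemes of Mann [1] and Halpern [2]. Their convergence for nonexpansive mappings in linear spaces was established by Reich [3] and Wittmann [4], respectively. Versions for CAT(1) spaces are due to Kimura, Saejung, and Yotkaew [5] and to Kimura and Satô [6].

For a single function, the resolvent parameters $\lambda_n$ may tend to zero. Brézis and Lions [7] showed that $\sum_n\lambda_n=\infty$ suffices for weak convergence of the proximal point algorithm in a Hilbert space. This was extended to complete CAT(0) spaces by Bačák [8], and to CAT(1) spaces in [9,10]. Kimura and Kohsaka [11] obtained the Mann-type version when $\sup_n\alpha_n<1$.

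For finitely many functions, the closest work is that of Kasahara and Kimura [12]; see also [13]. They proved Δ-convergence of a Mann-type sequence and convergence of a Halpern-type sequence, assuming that all parameters $\lambda_n^k$ are bounded away from zero. Vanishing parameters do occur in splitting methods for a sum of functions [10,14], under Lipschitz-type and compactness assumptions. Pischke [15] recently proved weak convergence of the stochastic method without local compactness.

We determine how far the lower bound in [12] can be relaxed. The answer differs from the one for a single function. To describe it, suppose that the space is an admissible complete CAT(1) space, a common minimizer exists, the weights are as in [12], and $\sup_n\alpha_n<1$. For nonincreasing parameters, the Mann-type sequence Δ-converges to a common minimizer for every problem exactly when
$$\liminf_{n\to\infty}n\lambda_n^k>0\qquad(k=0,\dots,N).$$
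This is a case of Theorem 4, which allows arbitrary $\alpha_n\in[0,1]$. To our knowledge, this threshold is new even in Hilbert spaces.

Sufficiency follows from Theorem 1, which contains [12, Theorem 1]. Theorem 1 also shows that a common parameter sequence with divergent sum is enough if the closure of the intersection of the domains equals the intersection of their closures. Necessity follows from the examples in Theorem 3.

As a complement, Theorem 2 treats the Halpern-type sequence with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. It replaces the lower bound on the parameters by $\alpha_n/\lambda_n^k\to0$, and it needs none of the three alternative extra assumptions of [12, Theorem 2]. Ratio conditions of this kind are known in the linear setting; see, for example, [16]. For one function, the coefficient condition in positive curvature was studied by Sudo [17] with a modified scheme.

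## 2. Preliminaries

We refer to [18] for CAT(1) spaces. Such a space $X$ is *admissible* if $d(x,y)<\pi/2$ for all $x,y\in X$. From now on, $X$ is an admissible complete CAT(1) space. For $\alpha\in[0,1]$, the symbol $\alpha y\oplus(1-\alpha)z$ denotes the point of the geodesic $[y,z]$ at distance $\alpha d(y,z)$ from $z$. Each nonempty closed convex set $C\subset X$ has a nearest point projection $P_C$.

**Lemma 1** (Kimura–Satô [19])**.** *Let $x,y,z\in X$, $\alpha\in[0,1]$, $w=\alpha y\oplus(1-\alpha)z$, and $D=d(y,z)$. Then*
$$\cos d(x,w)\sin D\ge\cos d(x,y)\sin(\alpha D)+\cos d(x,z)\sin((1-\alpha)D).$$
*In particular,*
$$\cos d(x,w)\ge\alpha\cos d(x,y)+(1-\alpha)\cos d(x,z).\tag{1}$$

A sequence $\{x_n\}$ *Δ-converges* to $w$ if, for each subsequence $\{x_{n_j}\}$, the point $w$ is the unique minimizer of $\limsup_jd(x_{n_j},\cdot)$. In that case, every sequence $\{y_n\}$ with $d(x_n,y_n)\to0$ also Δ-converges to $w$. The Δ-limit of a subsequence is called a *Δ-cluster point*. In a closed ball of a Hilbert space, Δ-convergence is weak convergence.

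**Lemma 2** ([20], [5], and [21], respectively; see [11, Section 2])**.** *Let $\{x_n\}\subset X$ satisfy $\sup_nd(x_n,p)<\pi/2$ for some $p\in X$.*

(i) *The sequence has a Δ-cluster point.*

(ii) *If $\{d(x_n,w)\}$ converges for every Δ-cluster point $w$, then $\{x_n\}$ is Δ-convergent.*

(iii) *If $\{x_n\}$ Δ-converges to $w$ and $f\colon X\to\,]-\infty,\infty]$ is proper, lower semicontinuous, and convex, then $f(w)\le\liminf_nf(x_n)$.*

Put $\varphi(t)=\tan t\sin t=1/\cos t-\cos t$ for $t\in[0,\pi/2[$. Since $\varphi'(t)=(1+1/\cos^2t)\sin t\ge2\tan t$, we have
$$\varphi'(t)\ge2t,\qquad\varphi(t)\ge t^2\ge2(1-\cos t).\tag{2}$$
For a proper lower semicontinuous convex function $f$ and $\lambda>0$, the resolvent
$$R_{\lambda f}x=\operatorname*{argmin}_{v\in X}\{\lambda f(v)+\varphi(d(v,x))\}$$
is a well-defined single-valued mapping on $X$ (Kimura–Kohsaka [21]).

If $f$ has a minimizer, we define
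$$E_{\lambda f}(x)=\min_{v\in X}\{\lambda(f(v)-\min f)+\varphi(d(v,x))\}.$$
The definition and (2) give, for all $\lambda,\lambda'>0$,
$$d(x,R_{\lambda f}x)^2\le E_{\lambda f}(x),\qquad E_{\lambda'f}(x)\le\max\{1,\lambda'/\lambda\}\,E_{\lambda f}(x).\tag{3}$$

## 3. Lemmas for Finitely Many Resolvents

The main tool of this section is an estimate of how far a resolvent can move a point away from an arbitrary point $z$, which need not be a minimizer. We begin with the quadrilateral inequality of CAT(0) geometry, read in the Euclidean cone over $X$ (see [18] for this cone). A direct proof is short.

**Lemma 3.** *For $x,y,v,z\in X$,*
$$\cos d(x,y)+\cos d(y,v)+\cos d(v,z)+\cos d(z,x)\le2+\cos d(x,v)+\cos d(y,z).$$

**Proof.** Let $m$ be the midpoint of $[x,v]$, and put $s=d(x,v)/2$ and $t=d(y,z)/2$. By Lemma 1 with $\alpha=1/2$, the left side is at most $2\cos s\,(\cos d(m,y)+\cos d(m,z))$. Applying the same lemma to $[y,z]$ bounds this by
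$$4\cos s\cos t\le2\cos^2s+2\cos^2t=2+\cos2s+\cos2t.\qquad\square$$

**Lemma 4.** *Let $f$ be a proper lower semicontinuous convex function with a minimizer $p$, and let $\lambda>0$. For $x,z\in X$,*
$$\cos d(R_{\lambda f}x,p)\ge\cos d(x,p)+\frac{\cos^2d(x,p)}{\pi}E_{\lambda f}(x),\tag{4}$$
$$\cos d(R_{\lambda f}x,z)\ge\cos d(x,z)-\frac{E_{\lambda f}(x)+E_{\lambda f}(z)}2.\tag{5}$$

**Proof.** We may assume $\min f=0$. Put $y=R_{\lambda f}x$ and $C=\cos d(x,y)$.

We first recall the variational argument of Kimura and Kohsaka [9]. Let $f(v)<\infty$ and $D=d(y,v)>0$. By Lemma 1, for $t\in\,]0,1[$,
$$\cos d(x,tv\oplus(1-t)y)\ge c(t):=\frac{\cos d(x,v)\sin(tD)+C\sin((1-t)D)}{\sin D}>0.$$
The function $s\mapsto1/s-s$ is decreasing. Hence the minimality of $y$ and the convexity of $f$ give
$$t\lambda(f(y)-f(v))\le\Big(\frac1{c(t)}-c(t)\Big)-\Big(\frac1C-C\Big).$$
Dividing by $t$ and letting $t\downarrow0$, we obtain
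$$\lambda(f(y)-f(v))\le\Gamma\,(C\cos D-\cos d(x,v)),\qquad\Gamma=\Big(1+\frac1{C^2}\Big)\frac D{\sin D}\in\Big[2,\frac\pi{C^2}\Big].\tag{6}$$
This also holds for $D=0$, with $D/\sin D$ read as $1$.

Take $v=p$. Then $C\ge C\cos D\ge\cos d(x,p)$. Since $1-C=\varphi(d(x,y))\,C/(1+C)$,
$$\cos D-\cos d(x,p)=(1-C)\cos D+(C\cos D-\cos d(x,p))\ge\frac{\cos d(x,p)}2\varphi(d(x,y))+\frac{C^2}\pi\lambda f(y).$$
This implies (4).

Next take $v=R_{\lambda f}z$. By (6), $\cos d(y,v)-\cos d(x,v)\ge-\lambda f(v)/2$. Lemma 3 and (2) now yield
$$\begin{aligned}\cos d(y,z)-\cos d(x,z)&\ge-\frac{\lambda f(v)}2-(1-\cos d(v,z))-(1-\cos d(x,y))\\&\ge-\frac{\lambda f(v)+\varphi(d(v,z))+\varphi(d(x,y))}2,\end{aligned}$$
which implies (5). □

**Standing assumptions.** Let $N\ge1$. Let $f^0,\dots,f^N$ be proper lower semicontinuous convex functions on $X$ with $F=\bigcap_k\operatorname{argmin}f^k\ne\emptyset$. Fix $a\in\,]0,1/2]$, weights $\sigma_n^l\in[a,1-a]$, and parameters $\lambda_n^k>0$. As in [12], put
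$$U_n^N=R_{\lambda_n^Nf^N},\qquad U_n^l=\sigma_n^lR_{\lambda_n^lf^l}\oplus(1-\sigma_n^l)U_n^{l+1}\quad(0\le l<N),\qquad U_n=U_n^0.$$
We also write
$$\mu_n=\min\{1,\lambda_n^0,\dots,\lambda_n^N\},\qquad E_n=\sum_{k=0}^NE_{\lambda_n^kf^k},\qquad\bar E=\sum_{k=0}^NE_{f^k}.$$
Set $\omega_n^k=\sigma_n^k\prod_{l<k}(1-\sigma_n^l)$ for $k<N$, and $\omega_n^N=\prod_{l<N}(1-\sigma_n^l)$. Then $\omega_n^k\ge a^N$ and $\sum_k\omega_n^k=1$.

**Lemma 5.** *For $x,z\in X$ and $p\in F$, we have $\mu_n\bar E(x)\le E_n(x)$ and*
$$\cos d(U_nx,p)\ge\cos d(x,p)+\frac{a^N\cos^2d(x,p)}\pi E_n(x),\tag{7}$$
$$\cos d(U_nx,z)\ge\cos d(x,z)-\frac{E_n(x)+E_n(z)}2.\tag{8}$$
*Moreover, if $\sup_jd(v_j,p)<\pi/2$, $\bar E(v_j)\to0$, and $\{v_j\}$ Δ-converges to $w$, then $w\in F$.*

**Proof.** The first inequality follows from (3). Repeated use of (1) gives
$$\cos d(U_nx,z)\ge\sum_k\omega_n^k\cos d(R_{\lambda_n^kf^k}x,z),$$
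so Lemma 4 implies (7) and (8).

If $\bar E(v_j)\to0$, then $d(v_j,R_{f^k}v_j)\to0$ and $f^k(R_{f^k}v_j)\to\min f^k$ for every $k$. Thus $\{R_{f^k}v_j\}$ Δ-converges to $w$, and Lemma 2(iii) gives $w\in F$. □

For $\{\alpha_n\}\subset[0,1]$ and $x_1\in X$, the Mann-type sequence is
$$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)U_nx_n.\tag{M}$$
We associate with it
$$\gamma_n=1-\alpha_n,\qquad T_n=\sum_{i=1}^n\gamma_i,\qquad\eta_n=\frac1n+\sum_{i\ge n}\gamma_iE_i(x_i).$$

**Lemma 6.** *Let $\{x_n\}$ be given by* (M) *and let $p\in F$. Then $\{d(x_n,p)\}$ is nonincreasing and*
$$\sum_{n=1}^\infty\gamma_nE_n(x_n)\le\frac\pi{a^N\cos^2d(x_1,p)}.\tag{9}$$
*In particular, $\eta_n\downarrow0$. For $z\in X$ and $m\le n$,*
$$\cos d(x_n,z)\ge\cos d(x_m,z)-\eta_m-\sum_{i=m}^{n-1}\gamma_iE_i(z).\tag{10}$$
*If $\sum_n\gamma_n\mu_n=\infty$, then some Δ-cluster point of $\{x_n\}$ lies in $F$.*

**Proof.** By (1),
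$$\cos d(x_{i+1},z)-\cos d(x_i,z)\ge\gamma_i\big(\cos d(U_ix_i,z)-\cos d(x_i,z)\big).$$
With $z=p$, inequality (7) gives the monotonicity and, after summation, (9). Using (8) instead gives (10).

Finally, $\sum_n\gamma_n\mu_n\bar E(x_n)<\infty$ by (9). If $\sum_n\gamma_n\mu_n=\infty$, then $\liminf_n\bar E(x_n)=0$, and Lemmas 2(i) and 5 apply. □

## 4. Iterative Schemes with Vanishing Parameters

We prove the Mann-type theorem first and the Halpern-type theorem second.

**Theorem 1.** *Under the standing assumptions, let $\{\alpha_n\}\subset[0,1]$ and let $\{x_n\}$ be given by* (M)*. Assume* (A) *or* (B)*.*

(A) *There are $b\in\,]0,1]$ and integers $r_n\le n$ with $r_n\to\infty$ such that, for all large $n$, all $k$, and $r_n\le m\le i\le n$,*
$$\lambda_m^k\ge b\lambda_i^k\qquad\text{and}\qquad\mu_m\sum_{j=r_n}^n\gamma_j\ge b.$$

(B) *We have $\sum_n\gamma_n\mu_n=\infty$, $\ \sup_{n,k}\min\{1,\lambda_n^k\}/\mu_n<\infty$, and*
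$$\overline{\textstyle\bigcap_k\operatorname{dom}f^k}=\textstyle\bigcap_k\overline{\operatorname{dom}f^k}.\tag{11}$$

*Then $\{x_n\}$ is Δ-convergent and its Δ-limit belongs to $F$.*

Theorem 1 of [12] assumes $\alpha_n\in[a,1-a]$ and $\lambda_n^k\ge a$. It is contained in case (A), with $r_n=n$ and $b=a^2$. In case (B) we compare a cluster point with a later one, a device familiar from the theory of unrestricted products [22].

**Proof.** By Lemmas 2(ii) and 6, it suffices to prove that $w\in F$ whenever a subsequence $\{x_{n_j}\}$ Δ-converges to $w$.

*Case (A).* For large $n$, put $S_n=\sum_{j=r_n}^n\gamma_j>0$. Choose $m=m(n)\in[r_n,n]$ minimizing $E_m(x_m)$. Then $E_m(x_m)\le\eta_{r_n}/S_n$, so
$$\bar E(x_m)\le\frac{\eta_{r_n}}{\mu_mS_n}\le\frac{\eta_{r_n}}b\to0.$$
By (3), $E_i(x_m)\le E_m(x_m)/b$ for $m\le i\le n$. We apply (10) with $z=x_m$ and obtain
$$1-\cos d(x_n,x_m)\le\eta_m+\frac{S_nE_m(x_m)}b\le\Big(1+\frac1b\Big)\eta_{r_n}\to0.$$
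Hence $\{x_{m(n_j)}\}$ also Δ-converges to $w$, and $w\in F$ by Lemma 5.

*Case (B).* We first show that $w\in\overline{\operatorname{dom}f^k}$ for every $k$. Since $\sum_i\gamma_i=\infty$, (9) shows that for each $n$ there is a least $m\ge n$ with $E_m(x_m)\le\sqrt{\eta_n}$. By its minimality, $\sum_{i=n}^{m-1}\gamma_i\le\sqrt{\eta_n}$. Using $d(x_i,x_{i+1})\le\pi\gamma_i/2$ and (3), we get
$$d(x_n,\operatorname{dom}f^k)\le d(x_n,x_m)+d(x_m,R_{\lambda_m^kf^k}x_m)\le\frac\pi2\eta_n^{1/2}+\eta_n^{1/4}\to0.$$
Thus $w$ is the Δ-limit of a sequence in $\operatorname{dom}f^k$. Lemma 2(iii), applied to the indicator function of the closed convex set $\overline{\operatorname{dom}f^k}$, shows that $w$ lies in this set. By (11), $w$ lies in the closure of $\Omega=\bigcap_k\operatorname{dom}f^k$.

Next, since $\liminf_n\bar E(x_n)=0$, there is a least $m_j\ge n_j$ with $\bar E(x_{m_j})\le\sqrt{\eta_{n_j}}$. By its minimality,
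$$\sum_{i=n_j}^{m_j-1}\gamma_i\mu_i\le\sqrt{\eta_{n_j}}\to0.$$
After passing to a subsequence, $\{x_{m_j}\}$ Δ-converges to some $w'$. By Lemma 5, $w'\in F$.

Let $z\in\Omega$. Testing the definition of $E_{\lambda f^k}(z)$ with $v=z$ and with $v=w'$ gives
$$E_{\lambda f^k}(z)\le\min\{\lambda(f^k(z)-\min f^k),\ \varphi(d(z,w'))\}.$$
By the second assumption in (B), $E_i(z)\le C_z\mu_i$ with $C_z$ independent of $i$. Therefore (10) implies
$$\limsup_jd(x_{m_j},z)\le\limsup_jd(x_{n_j},z).$$
Both sides are continuous in $z$, so the inequality also holds for $z=w$. Since $\lim_nd(x_n,w')$ exists,
$$\limsup_jd(x_{m_j},w)\le\limsup_jd(x_{n_j},w)\le\lim_jd(x_{n_j},w')=\lim_jd(x_{m_j},w').$$
As $w'$ is the Δ-limit of $\{x_{m_j}\}$, this forces $w=w'\in F$. □

**Theorem 2.** *Under the standing assumptions, let $\{\alpha_n\}\subset\,]0,1[$ satisfy $\sum_n\alpha_n=\infty$ and $\alpha_n/\mu_n\to0$. For any $u,x_1\in X$, the sequence*
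$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)U_nx_n$$
*converges to $P_Fu$.*

The proof adapts the subsequence method of [6,23].

**Proof.** Note that $\alpha_n\to0$, because $\mu_n\le1$. Put $p=P_Fu$, $v_n=U_nx_n$, and $\Phi_n=\cos d(x_n,p)$. By (1), (7), and induction, $\Phi_n\ge\min\{\Phi_1,\cos d(u,p)\}>0$. Using (1) and (7) again, we find $c>0$ such that
$$\Phi_{n+1}-\Phi_n\ge cE_n(x_n)-\alpha_n.\tag{12}$$

Put $D_n=d(u,v_n)$ and $\beta_n=\sin(\alpha_nD_n)/\sin D_n$, with $\beta_n=\alpha_n$ if $D_n=0$. Then $\beta_n\ge\alpha_n$. Lemma 1 and the inequality $\cos d(v_n,p)\ge\Phi_n$ give
$$\Phi_{n+1}\ge\beta_n\cos d(u,p)+(\cos(\alpha_nD_n)-\beta_n\cos D_n)\Phi_n.$$
Consequently,
$$\Phi_{n+1}-\Phi_n\ge\beta_n(\cos d(u,p)-\Phi_n\cos D_n)-2\alpha_n^2.\tag{13}$$

Fix $\varepsilon\in\,]0,1[$. We claim that there is $\delta>0$ such that, for all large $n$,
$$\Phi_n\le1-\varepsilon\quad\Longrightarrow\quad\Phi_{n+1}\ge\Phi_n+\delta\alpha_n.\tag{14}$$
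Otherwise there is a subsequence with $\Phi_{n_j}\le1-\varepsilon$ and $\Phi_{n_j+1}-\Phi_{n_j}<\alpha_{n_j}/j$. By (12), $E_{n_j}(x_{n_j})\le2\alpha_{n_j}/c$. Hence $\bar E(x_{n_j})\to0$, and (8) with $z=x=x_{n_j}$ gives $d(x_{n_j},v_{n_j})\to0$.

We may assume that $\{x_{n_j}\}$ Δ-converges to some $w$, which lies in $F$ by Lemma 5. Lemma 2(iii), applied to $-\cos d(u,\cdot)$, gives
$$\limsup_j\cos D_{n_j}\le\cos d(u,w)\le\cos d(u,p).$$
Now (13) yields $\liminf_j(\Phi_{n_j+1}-\Phi_{n_j})/\alpha_{n_j}\ge\varepsilon\cos d(u,p)>0$. This contradiction proves (14).

Since $\sum_n\alpha_n=\infty$, (14) shows that $\Phi_n>1-\varepsilon$ for infinitely many $n$. Start from such an index, large enough that (14) and $\alpha_n\le\varepsilon$ hold from then on. By (12), (14), and induction, $\Phi_n\ge1-2\varepsilon$ for all later $n$. Thus $\Phi_n\to1$. □

## 5. Necessity of the Condition on the Parameters

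We now construct problems on which (M) fails. The construction borrows two ideas from Hundal's example [24] (see also [25]): a path made of quarter circles, and auxiliary directions that slow the motion along it. Hundal's sequence converges weakly. Our path returns infinitely often to one fixed direction, which is possible because old constraints lose their force when the parameter is small.

**Theorem 3.** *Let $N\ge1$, $\sigma_n^l\in[a,1-a]$, $\lambda_n^k>0$, and $\alpha_n\in[0,1]$ be given, with $T_n\to\infty$. Assume* (C) *or* (D)*.*

(C) *There is an index $k$ such that, for every $K>1$,*
$$\liminf_{m\to\infty}\sum_{n:\ T_m<T_n\le KT_m}\gamma_n\lambda_n^k=0.$$

(D) *There are indices $k\ne k'$ with $\lambda_n^k\to0$ and $\lambda_n^{k'}=2^n$.*

*Then there are a closed ball $X$ of radius $1/2$ in a Hilbert space, functions $f^0,\dots,f^N$ satisfying the standing assumptions, and $x_1\in X$ such that* (M) *does not Δ-converge to a point of $F$. If also $\sum_n\gamma_n\mu_n=\infty$, then it is not Δ-convergent at all.*

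**Proof.** In a Hilbert space, $U_n=\sum_k\omega_n^kR_{\lambda_n^kf^k}$. We use only this formula and the bounds $a^N\le\omega_n^k\le1$. We may therefore assume $k=0$, and $k'=1$ in case (D).

*Step 1: the path.* Let $H$ have an orthonormal basis $\{e_0,e_1,\dots\}\cup\{h_1,h_2,\dots\}$. Its closed ball $X$ with center $0$ and radius $1/2$ is an admissible complete CAT(1) space.

For $j\ge1$, the $j$th *passage* consists of the unit quarter circle from $e_j$ to $e_0$, followed by the one from $e_0$ to $e_{j+1}$. Divide each of these two arcs into $10\cdot2^j$ equal steps. Running through the passages in order gives unit vectors $z_1=e_1,z_2,z_3,\dots$ with
$$z_{i+1}=\cos\theta_i\,z_i+\sin\theta_i\,t_i,$$
where $\theta_i$ is the angle of the $i$th step and $t_i$ is the outgoing unit tangent at $z_i$. We have
$$\sum_i(1-\cos\theta_i)\le\sum_{j\ge1}\frac{\pi^2}{40\cdot2^j}<\frac14.\tag{15}$$

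Let $Z_j$ be the set of indices of the steps in the $j$th passage. On this passage, the pairs (point, tangent) have one of the forms
$$(\cos\theta\,e_j+\sin\theta\,e_0,\ -\sin\theta\,e_j+\cos\theta\,e_0),\qquad(\cos\theta\,e_0+\sin\theta\,e_{j+1},\ -\sin\theta\,e_0+\cos\theta\,e_{j+1}),$$
with $0\le\theta<\pi/2$. Also, $z_i=e_j$ for $i=\min Z_j$. It follows that, for $i\in Z_j$ and $l\le i$,
$$\langle z_i,t_l\rangle\ge0\qquad\text{if }l\in Z_j\text{ or }i=\min Z_j.\tag{16}$$

*Step 2: the time intervals.* Put $B=\pi/(a^N\cos^2(1/2))$ and $\varepsilon_i=2^{-i-5}$. We shall choose finite intervals $I_1<I_2<\cdots$ of positive integers and a square summable sequence $\{\kappa_i\}\subset\,]0,1]$. Given these, write
$$K_i=\max_{n\in I_i}\frac1{\lambda_n^0},\qquad L_i=\max_{n\in I_i}\frac1{\lambda_n^1},\qquad s_i=\sum_{l>i}\kappa_lh_l,\qquad G_j=\sum_{l<\min Z_j}K_l\kappa_l.$$
Let $W_j$ be the smallest interval containing all $I_i$ with $i\in Z_j$. In both cases we require
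$$\sum_{n\in I_i}\gamma_n\ge\frac{9B}{\kappa_i^2\varepsilon_i^2},\qquad G_j\sum_{n\in W_j}\gamma_n\lambda_n^0\le\varepsilon_i\qquad(i\in Z_j).\tag{17}$$
We make the choices one passage at a time. Note that $G_j$ depends only on the earlier passages.

In case (C), put $A_i=288B^2/\varepsilon_i^4$. We choose numbers $\tau_i$ with $\tau_1\ge36B/\varepsilon_1^2$ and $\tau_{i+1}\ge A_i\tau_i$, and set
$$I_i=\{n:\tau_i/2<T_n\le\tau_i\},\qquad\kappa_i^2=\frac{36B}{\varepsilon_i^2\tau_i}.$$
Since $\gamma_n\le1$, we have $\sum_{n\in I_i}\gamma_n\ge\tau_i/2-1\ge\tau_i/4$. This is the first part of (17).

To obtain the second part, let $\tau_{\min Z_j}=2T_m$, with $m$ to be chosen, and let $\tau_{i+1}=A_i\tau_i$ whenever $i,i+1\in Z_j$. Then $W_j\subset\{n:T_m<T_n\le KT_m\}$, where $K$ depends on $j$ but not on $m$. By (C), there are arbitrarily large $m$ for which the second part of (17) holds. Take one large enough to satisfy the required lower bound on $\tau_{\min Z_j}$.

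Since $A_i\ge8$, we have $\kappa_{i+1}^2\le\kappa_i^2/2$. Hence
$$B\tau_i\|s_i\|^2\le2B\tau_i\kappa_{i+1}^2\le\varepsilon_i^2.\tag{18}$$

In case (D), put $\kappa_i=\varepsilon_i/2$. For $i\in Z_j$, take consecutive intervals $I_i$ on which the sum of $\gamma_n$ lies between $9B/(\kappa_i\varepsilon_i)^2$ and this number plus one. Then $\sum_{n\in W_j}\gamma_n$ has a bound that does not depend on where $W_j$ begins. Since $\lambda_n^0\to0$, (17) holds if $W_j$ begins late enough.

*Step 3: the functions.* With $r_+=\max\{r,0\}$, define on $H$
$$f^0(x)=\sum_iK_i\langle x,-\kappa_it_i-h_i\rangle_+,\qquad f^1(x)=\sum_iL_i\langle x,h_i\rangle_+,$$
and let $f^k=0$ for $k\ge2$. These functions take values in $[0,\infty]$, are lower semicontinuous and sublinear, and vanish at $0$. We use their restrictions to $X$, so that $0\in F$.

If $p\in F$, then $\kappa_i\langle p,t_i\rangle\ge-\langle p,h_i\rangle\ge0$ for every $i$. Each vector $(e_{j+1}-e_0)/\sqrt2$ with $j\ge1$ occurs among the $t_i$. Therefore $\langle p,e_0\rangle\le\langle p,e_{j+1}\rangle\to0$, which gives
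$$\langle p,e_0\rangle\le0\qquad(p\in F).\tag{19}$$

Let $x_1=z_1/2$, generate $\{x_n\}$ by (M), and put $y_n^k=R_{\lambda_n^kf^k}x_n$. By the definition of (M) and by (9),
$$x_{n+1}-x_n=\gamma_n\sum_{k=0}^1\omega_n^k(y_n^k-x_n),\qquad\sum_n\gamma_nE_n(x_n)\le B.\tag{20}$$

We also have
$$\langle y_n^k-x_n,q\rangle\ge-\lambda_n^kf^k(q)\qquad(q\in H).\tag{21}$$
To see this, drop the indices. By (2), the gradient of $\varphi(\|\cdot-x\|)$ at $y$ is $c(y-x)$ for some $c\ge2$. The minimality of $y$ gives
$$\lambda(f(v)-f(y))+c\langle y-x,v-y\rangle\ge0\qquad(v\in X).$$
Thus $y$ minimizes $\lambda f+\frac c2\|\cdot-x\|^2$ on $X$. The minimizer of this function on $H$ lies in $X$, because the classical proximal mapping is nonexpansive and fixes $0$. So that minimizer is $y$, and the last display holds for all $v\in H$. Taking $v=y+q$ and using $f(y+q)\le f(y)+f(q)$ proves (21).

*Step 4: the $i$th constraint nearly holds at some time in $I_i$.* By (17) and (20), there is $n_i\in I_i$ with $E_{n_i}(x_{n_i})\le(\kappa_i\varepsilon_i/3)^2\le1$. For $n=n_i$ we have $\lambda_n^0K_i\ge1$ and $\lambda_n^1L_i\ge1$. Therefore
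$$\begin{aligned}-\kappa_i\langle x_n,t_i\rangle&=\langle x_n,-\kappa_it_i-h_i\rangle+\langle x_n,h_i\rangle\\&\le\lambda_n^0f^0(y_n^0)+\sqrt2\,\|x_n-y_n^0\|+\lambda_n^1f^1(y_n^1)+\|x_n-y_n^1\|\\&\le E_n(x_n)+\sqrt{3E_n(x_n)}\le\kappa_i\varepsilon_i.\end{aligned}$$
That is,
$$\langle x_{n_i},t_i\rangle\ge-\varepsilon_i.\tag{22}$$

*Step 5: the component along $z_i$ nearly survives until time $n_i$.* Put $n_0=1$. We claim that
$$\langle x_{n_i}-x_{n_{i-1}},z_i\rangle\ge-2\varepsilon_i.\tag{23}$$
In this step, sums over $n$ run from $n_{i-1}$ to $n_i-1$.

Let $i\in Z_j$ and $q_i=z_i+s_i$. The terms of $f^0(q_i)$ with $l>i$ vanish, since $\langle q_i,-\kappa_lt_l-h_l\rangle=-\kappa_l(\langle z_i,t_l\rangle+1)\le0$. If $i=\min Z_j$, then (16) gives $f^0(q_i)=0$. Otherwise, (16) gives $f^0(q_i)\le G_j$, and both $n_{i-1}$ and $n_i$ lie in $W_j$. In either case, (17) yields
$$f^0(q_i)\sum_n\gamma_n\lambda_n^0\le\varepsilon_i.\tag{24}$$

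In case (C), apply (21) to $f^0$ with $q=q_i$, and to $f^1$ with $q=z_i$. Since $f^1(z_i)=0$, (3) and (20) give
$$\langle x_{n+1}-x_n,z_i\rangle\ge-\gamma_n\lambda_n^0f^0(q_i)-\gamma_n\|s_i\|\sqrt{E_n(x_n)}.$$
By the Cauchy–Schwarz inequality, $\sum_n\gamma_n\sqrt{E_n(x_n)}\le\sqrt{B\tau_i}$. Now (18) and (24) give (23).

In case (D), apply (21) to both functions with $q=q_i$. Using (24), we get
$$\langle x_{n_i}-x_{n_{i-1}},q_i\rangle\ge-\varepsilon_i-f^1(q_i)\sum_n2^n.$$
Here $\sum_n2^n\le2^{n_i}$ and $f^1(q_i)=\sum_{l>i}L_l\kappa_l\le2^{-n_i}\varepsilon_i/2$. Since $\|s_i\|\le\varepsilon_i/2$ and $X$ has diameter $1$, (23) follows again.

*Step 6: conclusion.* Put $\rho_i=\langle x_{n_i},z_i\rangle\le1/2$. By (23), $\rho_1\ge1/2-2\varepsilon_1$. By (22) and (23),
$$\rho_{i+1}\ge\langle x_{n_i},z_{i+1}\rangle-2\varepsilon_{i+1}\ge\rho_i-\frac{1-\cos\theta_i}2-\varepsilon_i-2\varepsilon_{i+1}.$$
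From (15) and $\sum_i\varepsilon_i=1/32$, we obtain $\rho_i\ge1/2-1/8-3/32>1/4$ for every $i$.

Since $z_i=e_0$ for infinitely many $i$, we have $\limsup_n\langle x_n,e_0\rangle\ge1/4$. By (19), $\{x_n\}$ does not converge weakly to a point of $F$. If $\sum_n\gamma_n\mu_n=\infty$, it has a weak cluster point in $F$ by Lemma 6, so it has no weak limit. □

Combining Theorems 1 and 3 gives the main result.

**Theorem 4.** *Let $N\ge1$, $a\in\,]0,1/2]$, $\sigma_n^l\in[a,1-a]$, and $\alpha_n\in[0,1]$. Put $T_n=\sum_{i=1}^n(1-\alpha_i)$. For $k=0,\dots,N$, let $\{\lambda_n^k\}_n$ be positive and nonincreasing. The following are equivalent.*

(i) *For every admissible complete* CAT(1) *space $X$, all proper lower semicontinuous convex functions $f^0,\dots,f^N$ on $X$ with a common minimizer, and every $x_1\in X$, the sequence* (M) *Δ-converges to a common minimizer.*

(ii) *$T_n\to\infty$, and $\liminf_n\lambda_n^kT_n>0$ for every $k$.*

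*If $\sup_n\alpha_n<1$, then* (ii) *is equivalent to $\liminf_nn\lambda_n^k>0$ for every $k$.*

**Proof.** Assume (ii). For large $n$, let $r_n$ be the least $r$ with $T_r>T_n/2$. Then $r_n\le n$ and $r_n\to\infty$. For $r_n\le m\le n$,
$$\mu_m\sum_{j=r_n}^n\gamma_j\ge\frac{\mu_nT_n}2,$$
and the right side is eventually bounded away from zero. The other inequality in (A) follows from monotonicity. Hence Theorem 1 gives (i).

Suppose next that $T_n\to\infty$ and $\liminf_m\lambda_m^kT_m=0$ for some $k$. The sum in (C) is at most $K\lambda_m^kT_m$. So Theorem 3 shows that (i) fails.

Finally, suppose that $T=\sup_nT_n<\infty$. Take $X=[-1/2,1/2]$, $x_1=1/2$, $f^0(x)=c|x|$ with $c>0$, and $f^k=0$ for $k\ge1$. Then $F=\{0\}$. For $y=R_{\lambda f^0}x$, we have
$$|x-y|^2\le\varphi(|x-y|)\le\lambda(f^0(x)-f^0(y))\le\lambda c|x-y|.$$
Hence $\sum_n|x_{n+1}-x_n|\le c\lambda_1^0T$. For small $c$, this gives $x_n\ge1/4$ for all $n$, so (i) fails.

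The last assertion follows from $(1-\sup_i\alpha_i)n\le T_n\le n$. □

**Remark 1.** Let $\alpha_n=1/2$.

- With $\lambda_n^k=1/n$ for all $k$, the sequence (M) always Δ-converges to a common minimizer.
- With $\lambda_n^k=1/(n\log(n+1))$ for all $k$, it can fail to be Δ-convergent. Thus (11) cannot be dropped from (B).
- With $N=1$, $\lambda_n^0=1/n$, and $\lambda_n^1=2^n$, it can also fail to be Δ-convergent, by case (D). Thus enlarging a parameter can destroy convergence. In particular, monotonicity cannot be dropped from Theorem 4, nor the first inequality from (A).

## 6. Applications to Image Recovery with Inequality Constraints

The image recovery problem asks for a point in the intersection of finitely many closed convex sets. Our results allow additional convex inequality constraints, with no Lipschitz condition on them.

**Theorem 5.** *Let $X$ be an admissible complete* CAT(1) *space. For $k=0,\dots,N$, let $C_k\subset X$ be closed and convex, and let $g^k\colon X\to\mathbb R$ be lower semicontinuous and convex. Suppose that*
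$$S=\{x\in X:\ x\in C_k\text{ and }g^k(x)\le0\text{ for every }k\}\ne\emptyset.$$
*Let $f^k=\max\{g^k,0\}$ on $C_k$ and $f^k=\infty$ elsewhere. Form $U_n$ with $\sigma_n^l\in[a,1-a]$ and a common parameter $\lambda_n^k=\lambda_n>0$.*

(i) *If $\{\alpha_n\}\subset[0,1]$ and $\sum_n(1-\alpha_n)\min\{1,\lambda_n\}=\infty$, then* (M) *Δ-converges to a point of $S$.*

(ii) *If $\{\alpha_n\}\subset\,]0,1[$, $\sum_n\alpha_n=\infty$, and $\alpha_n/\min\{1,\lambda_n\}\to0$, then the sequence of Theorem 2 converges to $P_Su$.*

**Proof.** Each $f^k$ is proper, lower semicontinuous, and convex, with minimum $0$. Hence $F=S$. The domains $C_k$ are closed, so (11) holds. Apply case (B) of Theorem 1 for (i), and Theorem 2 for (ii). □

## 7. Conclusions

We studied the schemes of Kasahara and Kimura on admissible complete CAT(1) spaces when the resolvent parameters may tend to zero and the weights stay bounded away from zero.

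For two or more functions with a common minimizer and nonincreasing parameters, Theorem 4 gives the exact condition under which the Mann-type sequence always Δ-converges to a solution:
$$T_n\to\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\lambda_n^kT_n>0\quad(k=0,\dots,N).$$
This is strictly stronger than the divergence condition known for one function. With a common parameter sequence, divergence of $\sum_n\gamma_n\mu_n$ remains sufficient under the domain condition (11). For parameters that are not monotone, Theorems 1 and 3 give sufficient conditions and obstructions, but not a characterization.

The Halpern-type sequence converges to the solution nearest to the anchor whenever $\sum_n\alpha_n=\infty$ and $\alpha_n/\mu_n\to0$.
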